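\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\U}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\hit}{\mathfrak h}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\wtO}{\widetilde O}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Minimax Bounds for Offline Q-Learning without a Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
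\maketitle

\begin{abstract}
We study Q-learning from a fixed data set that is only required to cover one
optimal policy of a finite Markov decision process. For discount factor
$\gamma$, put $H=(1-\gamma)^{-1}$, and let $\cS$ be the state space and $C^*$
the single-policy concentrability coefficient. We prove that Q-learning with
replay and a target table, started from a low constant and run with decreasing
step sizes, has an $\varepsilon$-optimal greedy policy with high probability from
\[
 \wtO\left(\frac{|\cS|C^*H^3}{\varepsilon^2}\right)
\]
independent transitions, for $0<\varepsilon\le1$. This is the minimax rate.
The algorithm uses no penalty, variance estimate, or constraint on the policy,
and it does not know $C^*$ or $\varepsilon$. The same leading term holds for a
single behavior trajectory, with hitting times in a lower-order term. The proof
shows that the surviving part of the initial value leaves a Bellman residual
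that does the work of a Bernstein penalty. We also show that standard one-pass
Q-learning from zero learns under single-policy coverage. Its error from $n$
transitions is of order $n^{-1/3}$ up to logarithms, and no deterministic
step-size sequence improves this exponent.
\end{abstract}

\section{Introduction}
Offline reinforcement learning asks for a good policy from transitions that
have already been collected. Such data may say little about most actions. A
poorly sampled action can then look good by chance, and the maximum in the
Bellman backup passes this error on to other states.

Guarantees for standard Q-learning avoid the difficulty by assuming that every
state--action pair is sampled often. Sharpening \citet{li2024q},
\citet{peng2026} obtains sup-norm accuracy $\varepsilon$ from
\[
 \wtO\left(\frac{H^4}{\mu_{\min}\varepsilon^2}+\hit_\star\right)
\]
transitions, where $\mu_{\min}$ is the smallest stationary probability of a
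pair and $\hit_\star$ is the largest reverse hitting time. One neglected action
makes this bound vacuous. The usual remedy is to subtract a confidence penalty
from each backup. It then suffices to cover one optimal policy, and a
variance-dependent penalty attains the minimax rate \citep{li2024offline}.
Without a correction, the optimal policy of the empirical model fails even in
bandits \citep{rashidinejad2021}. This leaves open whether the Q-learning update
has to be changed in order to learn efficiently under partial coverage.

We prove that it does not. We run the update repeatedly over the data, with a
target table, a low constant initial value, and harmonic step sizes whose offset
grows geometrically between sweeps. For $0<\varepsilon\le1$, the greedy policy
of the last table is $\varepsilon$-optimal from
\begin{equation}\label{eq:intro}
 \wtO\left(\frac{|\cS|C^*H^3}{\varepsilon^2}\right)
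\end{equation}
independent transitions. Every sweep has the unpenalized empirical solution as
its unique fixed point. The guarantee comes from the way the iteration stops
short of that point.

The proof keeps track of the initialization error. Let $Z(x)$ be the part of the
initial value that survives at a pair $x$, and let $N(x)$ be the number of
samples there. A deterministic invariant shows that the final empirical Bellman
residual is at least of order $H^2/(N(x)Z(x))$. A moving envelope shows that
$Z(x)$ is at most twice the amount by which the table underestimates $Q^*(x)$.
Together these estimates make the sampling error small relative to the
underestimate. The greedy policy therefore loses only a constant multiple of the
value error.

We also determine what the standard recursion achieves with no replay and no
target table. Its greedy policy is $\varepsilon$-optimal under single-policy
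coverage after polynomially many transitions, but the dependence on accuracy is
$\varepsilon^{-3}$ (Theorem~\ref{thm:standard} and
Proposition~\ref{prop:lower}).

\subsection{Related work}
Explicit penalties yield single-policy guarantees for value iteration
\citep{jin2021,rashidinejad2021}. \citet{li2024offline} attain
\eqref{eq:intro} with Bernstein penalties for all $\varepsilon\le H$ and prove a
matching lower bound. \citet{yan2023} add penalties to asynchronous Q-learning
and obtain the horizon factor $H^5$, or $H^3$ at high accuracy with variance
reduction. Other methods discard rare pairs \citep{liu2020} or regularize the
occupancy measure toward the data \citep{zhan2022}. Classical bounds for
unpenalized fitted iteration require coverage of all policies
\citep{munos2008}. To our knowledge, no single-policy guarantee was known for
the unpenalized Q-learning update, at any polynomial rate.

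Replay and target tables are standard \citep{mnih2015}, and each of our sweeps
solves a proximal regression of the kind used by \citet{asadi2022}. High initial
values have long been used for exploration \citep{evendar2001}, and
\citet{szita2008} show that an optimistic initial model acts as a bonus of order
$1/N$. \citet{sun2022} observe empirically that a positive reward shift, which
amounts to a low initial value, makes offline methods more conservative. Our
treatment of reused data extends the leave-one-out method of
\citet{agarwal2020} from one scalar to a monotone path.

\subsection{Relation to the hitting-time analysis}
\citet{peng2026} encloses Q-learning between two deterministic envelopes and
then shows that a homogeneous propagation term disappears. The upper envelope
there uses no coverage assumption, which is the starting point of this paper.
We take from that work the envelope method, the variance certificate valid for
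every policy, and the particle description of propagation. Here the envelopes
move with the step size, and the propagation term is retained because it
protects the policy from rare pairs. The residual invariant and the passage to
the greedy policy are new.

\begin{table}[t]
\centering\small
\caption{Leading sufficient transition counts, up to logarithms. The first row
concerns estimation of $Q^*$. The others concern an $\varepsilon$-optimal policy.}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Coverage & Penalty & Count\\
\midrule
Standard Q-learning \citep{peng2026} & all pairs & no & $H^4/(\mu_{\min}\varepsilon^2)$\\
Q-learning \citep{yan2023} & one policy & yes & $|\cS|C^*H^5/\varepsilon^2$\\
Variance-reduced Q-learning \citep{yan2023} & one policy & yes & $|\cS|C^*H^3/\varepsilon^2$\\
Value iteration \citep{li2024offline} & one policy & yes & $|\cS|C^*H^3/\varepsilon^2$\\
Standard Q-learning, this paper & one policy & no & $|\cS|C^*H^7/\varepsilon^3$\\
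Q-learning with replay, this paper & one policy & no & $|\cS|C^*H^3/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:setup} describes the data and the algorithm, and
Section~\ref{sec:results} gives the guarantees.
Sections~\ref{sec:envelopes}--\ref{sec:policy} prove the main theorem.
Section~\ref{sec:lower} treats lower bounds. The appendices contain a chaining
estimate, the visit counts, and the analysis of the standard recursion.

\section{Problem Formulation}\label{sec:setup}
Let $\mathcal X$ be the finite set of state--action pairs and
$d=|\mathcal X|$. At a pair $x$, the reward and successor $(R,S')$ have a fixed
joint law on $[0,1]\times\cS$, with expectation $\E_x$. Write $\mathcal T$ for
the optimal Bellman operator, $Q^*$ and $V^*$ for the optimal values, and
$V^\pi$ for the value of a policy $\pi$. Fix a deterministic optimal policy
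$\pi^*$ and put $x_s=(s,\pi^*(s))$.

The data are $(X_i,R_i,S_i')_{i\le n}$. They are \emph{adaptive} if, given $X_i$
and all earlier observations, $(R_i,S_i')$ has the law attached to $X_i$. They
are \emph{exogenous} if, given all of $X_1,\ldots,X_n$, the outcomes are
independent with these laws. Set $D=1$ for exogenous data and $D=|\cS|$ for
general adaptive data.

To make the empirical model well defined, give each pair absent from the data
one dummy transition, a self-loop with reward zero. Let $N(x)\ge1$ be the
resulting number of transitions from $x$, let $\hE_x$ be their average, and put
$(\hT q)(x)=\hE_x[R+\gamma\max_a q(S',a)]$.

\paragraph{The algorithm.}
Start from the constant table $Q_0=-M$. In sweep $k=0,\ldots,K-1$, set $q=Q_k$
and read the data once. At the $j$th transition from $x$ in this sweep, update
\begin{equation}\label{eq:update}
 q(x)\leftarrow q(x)+\frac1{\lambda_k+j}
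 \Bigl[R+\gamma\max_aQ_k(S',a)-q(x)\Bigr].
\end{equation}
Then set $Q_{k+1}=(1-\omega)Q_k+\omega q$. Write $V_k(s)=\max_aQ_k(s,a)$. The
output is any deterministic policy $\hpi$ that is greedy for $Q_K$.

For a confidence level $\delta\in(0,1)$ and a sufficiently large numerical
constant $A$, the parameters are
\begin{equation}\label{eq:parameters}
\begin{gathered}
 L=\log\frac{AdHn}{\delta},\quad J=\max\{H,L\},\quad \omega=\frac HJ,\quad
 \beta=1-\frac1J,\quad K=\lceil3JL\rceil,\\
 M=(AL^3H^3D)^{2/3},\quad \ell_k=M\beta^k,\quad
 \lambda_k=AL^3H^3\max\{D\ell_k^{-3/2},\ \ell_k^{-2}\}.
\end{gathered}
\end{equation}
If $H\ge L$, then $\omega=1$ and $\beta=\gamma$. The offset $\lambda_k$ starts
at one. It grows by the factor $\beta^{-3/2}$ per sweep until $\ell_k$ reaches
$D^{-2}$, and by $\beta^{-2}$ afterward. For large $A$ we have $L\ge10$ and
$Mn\le e^{3L}$, so
\begin{equation}\label{eq:facts}
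 \beta\ge0.9,\qquad K\le4JL\le4\min\{J^2,HL^2\},\qquad
 Me^{-5L}\le\ell_K\le1/n.
\end{equation}
Also, $\lambda_k\ell_k$ is nondecreasing in $k$ and is at least $M$.

The updates \eqref{eq:update} telescope, which gives $Q_{k+1}=\U_kQ_k$ with
\begin{equation}\label{eq:sweep}
 \U_kq=q+\omega\alpha_k(\hT q-q),\qquad \alpha_k=\frac N{N+\lambda_k}.
\end{equation}
Products and inequalities of vectors are taken coordinatewise. The map $\U_k$ is
monotone and convex, and it preserves $[-M,H]^d$. We write $c,C$ for positive
numerical constants.

\section{Main Results}\label{sec:results}
\subsection{A guarantee in terms of visit counts}
Fix a deterministic function $m:\cS\to\{0\}\cup[1,\infty)$, which will be a
lower bound on the counts along $\pi^*$. Let $(S_j)$ follow $\pi^*$ from $s$,
let $\zeta$ be the first time with $m(S_\zeta)=0$, and define
\[
 W(s)=\E\sum_{j<\zeta}\frac{\gamma^j}{m(S_j)},\qquad W_0(s)=\E\,\gamma^\zeta.
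\]

\begin{theorem}[Last table and its greedy policy]\label{thm:main}
For exogenous or adaptive data, the following statements hold together with
probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Whatever the coverage, $Q_K\le Q^*$ and
\[
 V^*-V^{\hpi}\le6(V^*-V_K)+1/n.
\]
\item[(ii)] If the data contain at least $m(s)$ transitions from $x_s$ for every
$s$, then
\[
 V^*-V_K\le C\Bigl(H\sqrt{L^3W}+D^2H^2L^3(W+W_0)\Bigr).
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof overview.}
Section~\ref{sec:envelopes} bounds the table from both sides and proves (ii).
Section~\ref{sec:memory} bounds its empirical Bellman residual from below.
Section~\ref{sec:policy} uses this residual to absorb the sampling error and
proves (i).

\subsection{Independent samples and a single trajectory}
Suppose that the transitions are independent with $X_i\sim\mu$, or that they
form one trajectory of a stationary behavior policy with invariant
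state--action law $\mu$. The trajectory may start anywhere and may be periodic,
and $\mu$ may vanish on some pairs. Let $\hit(x)$ be the largest expected
positive time to reach $x$, over all starting pairs. For independent samples,
$\hit(x)=1/\mu(x)$.

For an initial law $\rho$, write $V(\rho)=\sum_s\rho(s)V(s)$, and let $d^*$ be
the normalized discounted state occupancy of $\pi^*$. Define
\[
 C^*=\max_s\frac{d^*(s)}{\mu(x_s)},\qquad
 \cC=\sum_s\frac{d^*(s)}{\mu(x_s)}\le|\cS|C^*,\qquad
 \bar\hit=\sum_sd^*(s)\,\hit(x_s),
\]
omitting states with $d^*(s)=0$. These quantities involve only the pairs that
$\pi^*$ uses.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $0<\varepsilon\le1$. Then $V^*(\rho)-V^{\hpi}(\rho)\le\varepsilon$ with
probability at least $1-2\delta$, provided that
\begin{align*}
 n&\ge CL^4\,\frac{\cC H^3}{\varepsilon^2}&&\text{for independent samples},\\
 n&\ge CL^4\left(\frac{\cC H^3}{\varepsilon^2}
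       +\frac{|\cS|^2H^3\bar\hit}{\varepsilon}\right)&&\text{for a trajectory}.
\end{align*}
\end{corollary}

Appendix~\ref{app:counts} gives the proof. None of $\varepsilon$, $\rho$, $\mu$,
$\cC$, or $\bar\hit$ is an input to the algorithm.

\subsection{The standard recursion}
Standard Q-learning starts from zero, reads each transition once, and bootstraps
from its current table.

\begin{theorem}[One pass with a constant step]\label{thm:standard}
In either sampling model above, run standard Q-learning with a constant step
$\eta\in(0,1]$. The greedy policy $\pi$ of its last iterate satisfies
\[
 \E\bigl[V^*(\rho)-V^\pi(\rho)\bigr]
 \le6\sqrt{\eta H^5\log(2dn^2)}
   +\frac{H^2}n\Bigl(\frac{\cC}\eta+\bar\hit\Bigr)+\frac Hn.
\]
\end{theorem}

A suitable $\eta$ thus gives expected loss $\varepsilon$ from
$\wtO(\cC H^7/\varepsilon^3+H^2\bar\hit/\varepsilon)$ transitions. The proof is
in Appendix~\ref{app:standard}.

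\section{Moving Bellman Envelopes}\label{sec:envelopes}
If $x$ is fixed and $f$ is a deterministic function with
$\E_xe^{f(R,S')}\le1$, the exponential supermartingale gives
\begin{equation}\label{eq:exp}
 \mathbb P\Bigl(\sum_{i:X_i=x}f(R_i,S_i')>z\Bigr)\le e^{-z}.
\end{equation}
This section applies \eqref{eq:exp} at most $4d(K+1)$ times, with $z=2L$. By
\eqref{eq:facts}, the total failure probability is at most $\delta/2$. We work on
the event that none of these applications fails.

Put $\xi=R+\gamma V^*(S')-Q^*(x)$, $\widehat\xi(x)=\hE_x\xi$, and
$\sigma^2(x)=\E_x\xi^2$. Define
\[
 \psi(x)=(H-Q^*(x))^2,\qquad \psi(s)=(H-V^*(s))^2=\min_a\psi(s,a),\qquad
 t_k=\min\Bigl\{\frac1{2H},\frac{\ell_k}{50LH^2}\Bigr\}.
\]
For a table $q$ with state values $v=\max_aq(\cdot,a)$, we will use the identity
\begin{equation}\label{eq:gap}
 (Q^*-\hT q)(x)=\gamma\hE_x(V^*-v)(S')-\widehat\xi(x).
\end{equation}
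The next lemma gives an empirical form of the certificate in
\citet[Lemma~4.1]{peng2026}.

\begin{lemma}[Variance certificates]\label{lem:certificate}
For every $x$ and $k\le K$,
\begin{align}
 |\widehat\xi(x)|&\le t_k\bigl[\gamma\hE_x\psi(S')-\psi(x)+2H\bigr]
     +\frac{8L}{t_kN(x)},\label{eq:certificate}\\
 \widehat\xi(x)&\le t_k\sigma^2(x)+\frac{2L}{t_kN(x)}.\label{eq:bernstein}
\end{align}
Moreover, $(I-\gamma P_\pi)^{-1}\sigma^2\le2H^2$ for the state--action kernel
$P_\pi$ of every stationary policy.
\end{lemma}

\begin{proof}
We have $\E_x\xi=0$ and $|\xi|\le H$. For $|u|\le1/2$, both
$e^{u-u^2}\le1+u$ and $e^u\le1+u+u^2$ hold. So \eqref{eq:exp} applies to
$t_k\xi-t_k^2\sigma^2$ and to $\pm t_k\xi/2-t_k^2\xi^2/4$. This gives
\eqref{eq:bernstein} and
\begin{equation}\label{eq:self}
 2|\widehat\xi|\le t_k\hE_x\xi^2+8L/(t_kN).
\end{equation}
Both are trivial when $N=1$, so they also hold at dummy pairs. Next,
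\[
 (H-Q^*(x)-\xi)^2=\bigl(1-R+\gamma(H-V^*(S'))\bigr)^2\le\gamma\psi(S')+2H.
\]
The empirical average yields
$\hE_x\xi^2\le\gamma\hE_x\psi(S')-\psi(x)+2H+2H|\widehat\xi|$. Insert this in
\eqref{eq:self} and use $2Ht_k\le1$ to obtain \eqref{eq:certificate}. The true
average yields $\sigma^2\le\gamma P_\pi\psi-\psi+2H$, and applying the resolvent
proves the last claim.
\end{proof}

Let $\widehat P_k$ be the empirical state--action kernel of a policy greedy for
$Q_k$. For every table $q$,
\begin{equation}\label{eq:tangent}
 \hT q\ge\hT Q_k+\gamma\widehat P_k(q-Q_k).
\end{equation}
Define the underestimate $G_k=Q^*-Q_k$ and the surviving initial value
\begin{equation}\label{eq:Z}
 Z_0=M,\qquad Z_{k+1}=Z_k+\omega\alpha_k(\gamma\widehat P_kZ_k-Z_k).
\end{equation}
This linear map is nonnegative and has row sums at least $\beta$. Hence
$Z_k\ge\ell_k$.

\begin{lemma}[Upper envelope]\label{lem:upper}
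Put $b_k=\ell_k\bigl(\frac13-\frac k{15JL}\bigr)$ and
$Q_k^+=Q^*-b_k-t_k\psi$. Then $\U_kQ_k^+\le Q_{k+1}^+$ for $k<K$, and for
$k\le K$,
\begin{equation}\label{eq:upper}
 \tfrac12\max\{Z_k,G_k\}\le Q_k^+-Q_k\le G_k.
\end{equation}
In particular, $G_k\ge Z_k/2\ge\ell_k/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:facts}, $b_k\ge0$. Since
$V^*(s)-\max_aQ_k^+(s,a)\ge b_k+t_k\psi(s)$, relations \eqref{eq:gap} and
\eqref{eq:certificate} give
\[
 Q^*-\hT Q_k^+\ge\gamma b_k+t_k\psi-2Ht_k-8L/(t_kN).
\]
Using $\alpha_k\le1$ and $\alpha_k/N\le1/\lambda_k$, we get
\[
 Q^*-\U_kQ_k^+\ge\beta b_k+t_k\psi
   -\omega\Bigl(2Ht_k+\frac{8L}{t_k\lambda_k}\Bigr).
\]
For large $A$,
$t_k\lambda_k\ell_k\ge\min\{M/(2H),AL^2H/50\}\ge400L^2H$. The subtracted term
is therefore at most $3\ell_k/(50JL)\le\ell_{k+1}/(15JL)$. As $t_{k+1}\le t_k$,
this proves $\U_kQ_k^+\le Q_{k+1}^+$.

Initially, $Q_0+Z_0/2=-M/2\le Q_0^+$. If $Q_k+Z_k/2\le Q_k^+$, then
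\eqref{eq:tangent} and monotonicity give
\[
 Q_{k+1}+Z_{k+1}/2\le\U_k(Q_k+Z_k/2)\le Q_{k+1}^+.
\]
Thus $Q_k^+-Q_k\ge Z_k/2\ge\ell_k/2\ge Q^*-Q_k^+\ge0$, which implies
\eqref{eq:upper}.
\end{proof}

The lower envelope involves only the pairs $x_s$. We use that $Q_k$ increases
with $k$, a deterministic fact proved in Proposition~\ref{prop:residual}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $k\le K$. Put $B=4M$ and $\phi(v)=B\log(1+v/B)$, and define the
deterministic quantities
\[
 \kappa=\frac{4\lambda_k\ell_k}H+16ML+\frac{16L}{t_k},\qquad
 \Theta=\kappa W+BW_0,\qquad F=\phi(\Theta).
\]
We show by induction on $j\le k$ that
\begin{equation}\label{eq:lowerenv}
 G_j(x_s)\le\Gamma_j(s):=2\ell_j+t_k(2H^2-\psi(s))+F(s)\qquad\text{for all }s.
\end{equation}
Since $G_j\le2M$, this holds for $j=0$. It also holds whenever $\Theta(s)\ge B$,
because then $F(s)\ge2M$. This covers all states with $m(s)=0$.

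Suppose that $\Theta(s)<B$, and write $x=x_s$ and $N=N(x)\ge m(s)$. Then
$\gamma\E_x\Theta(S')=\Theta(s)-\kappa/m(s)$. Concavity gives
$\gamma F\le\phi(\gamma\Theta)$. The function $e^{\phi/B}$ is affine, and
$\phi'\ge1/2$ on $[0,B]$. Hence
\[
 B\log\E_xe^{\gamma F(S')/B}\le\phi\bigl(\Theta(s)-\kappa/m(s)\bigr)
 \le F(s)-\frac\kappa{2N}.
\]
By \eqref{eq:exp}, $\gamma\hE_xF(S')$ exceeds the left side by at most $2BL/N$.
The induction hypothesis implies $V^*-V_j\le\Gamma_j$. Substitute this in
\eqref{eq:gap} and use \eqref{eq:certificate}. The two terms containing
$\hE_x\psi$ cancel, $\psi(x)=\psi(s)$, and $2\gamma H^2+2H=2H^2$. We obtain
\[
 (Q^*-\hT Q_j)(x)\le\Gamma_j(s)-\frac{2\ell_j}H-\frac{2\lambda_k\ell_k}{HN}
 \le\Gamma_j(s)-\frac{2\ell_j}{H\alpha_j(x)},
\]
where the last step uses $\lambda_k\ell_k\ge\lambda_j\ell_j$. Now
\eqref{eq:sweep} gives $G_{j+1}(x)\le\Gamma_j(s)-2\ell_j/J=\Gamma_{j+1}(s)$.
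This proves \eqref{eq:lowerenv}.

We have $F\le\Theta$ and $\kappa\le CL^3H^2(D^2+1/\ell_k)$. Since $Q_K\ge Q_k$,
for every $k\le K$,
\[
 V^*-V_K\le3\ell_k+\frac{CL^3H^2W}{\ell_k}+CD^2H^2L^3(W+W_0).
\]
If $m(s)=0$, then $W(s)=0$ and $W_0(s)=1$, and we take $k=K$. Otherwise
$1/n\le W(s)\le H$, so $H\sqrt{L^3W(s)}$ lies between $\ell_K$ and $\ell_0$.
Choose $\ell_k$ within a factor of two of this number.
\end{proof}

\section{Remembering the Initialization}\label{sec:memory}
Let $e_k=\hT Q_k-Q_k$. The last table solves $Q_K=\hT Q_K-e_K$, which is a
penalized Bellman equation with penalty $e_K$. The following estimate holds for
every data set.

\begin{proposition}[The residual as a penalty]\label{prop:residual}
The tables $Q_0,\ldots,Q_K$ are increasing, and
\[
 e_K\ge\frac{AL^3H^2}{64N}\max\Bigl\{\frac D{\sqrt{Z_K}},\frac1{Z_K}\Bigr\}.
\]
\end{proposition}

\begin{proof}
The matrix $\Pi_k=(1-\omega)I+\omega\gamma\widehat P_k$ is nonnegative with row
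sums $\beta$. Since $Q_{k+1}-Q_k=\omega\alpha_ke_k$, inequality
\eqref{eq:tangent} gives
\[
 e_{k+1}\ge(1-\alpha_k)e_k+\Pi_k(\alpha_ke_k).
\]
Set $a_k=N/\lambda_k$ and $y_k=\lambda_k\alpha_ke_k$, so that
$Ne_k=(1+a_k)y_k$. The last inequality and \eqref{eq:Z} become
\begin{equation}\label{eq:pair}
 (1+a_{k+1})y_{k+1}\ge y_k+a_k\Pi_ky_k,\qquad
 (1+a_k)Z_{k+1}=Z_k+a_k\Pi_kZ_k.
\end{equation}
The two right sides use the same nonnegative weights, with total $1+\beta a_k$.

Let $p\in\{1/2,1\}$. Suppose that $y_k\ge\theta Z_k^{-p}$ for a scalar
$\theta>0$, and that $a_{k+1}\le\beta^{1+p}a_k$. Apply Jensen's inequality for
$z\mapsto z^{-p}$ to \eqref{eq:pair}. At a coordinate with $a_k=a$, it gives
\begin{equation}\label{eq:invariant}
 y_{k+1}Z_{k+1}^p\ge\theta\,
 \frac{(1+\beta a)^{1+p}}{(1+a)^p(1+\beta^{1+p}a)}.
\end{equation}
Put $f(u)=\log(1+ae^{-u})$ and $\vartheta=-\log\beta\le10/(9J)$. The negative
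logarithm of the fraction in \eqref{eq:invariant} is
\[
 pf(0)+f((1+p)\vartheta)-(1+p)f(\vartheta)\le\vartheta^2/4,
\]
because the linear terms of the expansion at $\vartheta$ cancel and
$0\le f''\le1/4$. As $K\le4J^2$, the total loss over all sweeps is at most the
factor $e^{K\vartheta^2/4}\le4$.

Initially $e_0\ge M/H$, $\lambda_0=1$, and $\alpha_0\ge1/2$, so
$y_0\ge M/(2H)$. The condition on $a_{k+1}$ holds with $p=1/2$ in every sweep.
Therefore
\[
 y_k\sqrt{Z_k}\ge\frac{M^{3/2}}{8H}=\frac{AL^3H^2D}8\qquad(k\le K).
\]
In particular $e_k>0$, and the tables increase.

Let $k_*$ be the first index with $\ell_k\le D^{-2}$. For $k\le\min\{k_*,K\}$ we
have $Z_k\ge\ell_k\ge\beta D^{-2}$, and hence $y_kZ_k\ge AL^3H^2/16$. From $k_*$
on, the condition holds with $p=1$. It follows that $y_KZ_K\ge AL^3H^2/64$.
Finally, $Ne_K\ge y_K$.
\end{proof}

Write $G=G_K$. Since $Z_K\le2G$ by Lemma~\ref{lem:upper}, we conclude that
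\begin{equation}\label{eq:penalty}
 e_K\ge\frac{AL^3H^2}{256N}\Bigl(\frac1G+\frac D{\sqrt G}\Bigr).
\end{equation}
The first term replaces a Bernstein penalty, through the inequality
$2\sigma/\sqrt N\le G\sigma^2/H^2+H^2/(NG)$. The second pays for reusing the
data.

\section{From the Table to Its Greedy Policy}\label{sec:policy}
Put $g=V^*-V_K\ge0$ and $\tilde g=\min\{g,H\}$. The function $\tilde g$ depends
on the data, so \eqref{eq:exp} does not apply to it directly.
Appendix~\ref{app:chaining} proves the following substitute.

\begin{lemma}[Reused transitions]\label{lem:reuse}
Outside a further event of probability at most $\delta/2$, every $x$ with
$G(x)\le H$ satisfies
\[
 (\E_x-\hE_x)\tilde g(S')\le\frac{\Var_x\tilde g(S')}{4H}+\frac{G(x)}{25LH}
    +\frac{C_1DL^3H^2}{N(x)\sqrt{G(x)}},
\]
where the numerical constant $C_1$ does not depend on $A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
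Lemma~\ref{lem:upper} gives $Q_K\le Q^*$. Fix $x$ with $G=G(x)\le H$. Since
$\ell_K\le2G\le\ell_0$, some $k$ has $G\le\ell_k\le2G$. For this $k$,
\eqref{eq:bernstein} gives
\[
 \widehat\xi\le\frac{G\sigma^2}{25LH^2}+\frac{100L^2H^2}{NG}.
\]
By \eqref{eq:gap}, $G\ge\gamma\hE_x\tilde g-\widehat\xi+e_K$. For large $A$, the
residual \eqref{eq:penalty} exceeds the sum of the two terms of order $1/N$ in
this bound and in Lemma~\ref{lem:reuse}. Therefore
\begin{equation}\label{eq:relative}
 (1+\nu(x))\,G\ge\gamma w,\qquad
 w:=\E_x\tilde g-\frac{\Var_x\tilde g}{4H}\ge0,\qquad
 \nu:=\frac{\sigma^2+H}{25LH^2}\le1.
\end{equation}
All expectations are now under the true model, and no count remains.

Let $\chi(z)=z-z^2/(4H)$ and $h=\chi(\tilde g)$. On $[0,2H]$ the function $\chi$
is concave, increasing, and $1$-Lipschitz, with $\chi(0)=0$. Thus
$\E_xh=\chi(\E_x\tilde g)-\Var_x\tilde g/(4H)\le\chi(w)$, and
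\eqref{eq:relative} gives
\[
 \gamma\E_xh\le\chi(\gamma w)\le(1+\nu(x))\chi(G).
\]
Now let $g(s)\le H$, $x=(s,\hpi(s))$, and $\Delta(x)=V^*(s)-Q^*(x)$. Greediness
gives $g(s)=\Delta(x)+G(x)$. Since $\chi'\ge1/2$ on $[0,H]$,
\begin{equation}\label{eq:step}
 h(s)\ge\tfrac12\Delta(x)+e^{-\nu(x)}\gamma\E_xh(S').
\end{equation}

Hold the data fixed, and let $Y_j=(S_j,\hpi(S_j))$ be a fresh trajectory of the
true model from an arbitrary state $s$. Put $\Lambda_j=\sum_{i<j}\nu(Y_i)$. Let
$\tau$ be the first time with $g(S_\tau)>H$ or $\Lambda_\tau>1$, and set
$\gamma^\infty=0$. If $\tau<\infty$ and $\Lambda_\tau\le1$, then
$h(S_\tau)=3H/4$. Iterating \eqref{eq:step} up to $\tau$ yields
\[
 g(s)\ge h(s)\ge\frac1{2e}\,\E\Bigl[\sum_{j<\tau}\gamma^j\Delta(Y_j)
      +H\gamma^\tau\mathbf1_{\{\Lambda_\tau\le1\}}\Bigr].
\]
The Bellman equation for $\hpi$ gives
$V^*(s)-V^{\hpi}(s)\le\E[\sum_{j<\tau}\gamma^j\Delta(Y_j)+H\gamma^\tau]$.
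Consequently,
\[
 V^*(s)-V^{\hpi}(s)\le2e\,g(s)
    +H\,\E\bigl[\gamma^\tau\mathbf1_{\{\Lambda_\tau>1\}}\bigr].
\]

To bound the last term, let $u=(I-\gamma P_{\hpi})^{-1}(\sigma^2+H)$.
Lemma~\ref{lem:certificate} gives $0\le u\le3H^2$, so
\[
 \gamma P_{\hpi}(H^2+u)\le H^2+u-(\sigma^2+H)
 \le(H^2+u)\,e^{-(\sigma^2+H)/(4H^2)}.
\]
Hence $\gamma^je^{25L\Lambda_j/4}(H^2+u(Y_j))$ is a nonnegative supermartingale.
Optional stopping gives
$H\E[\gamma^\tau\mathbf1_{\{\Lambda_\tau>1\}}]\le4He^{-6L}\le1/n$.
\end{proof}

\section{Lower Bounds and the Range of Optimality}\label{sec:lower}
\subsection{The minimax lower bound}
\citet{li2024offline} use the clipped coefficient
$C_{\rm clip}=\max_s\min\{d^*(s),1/|\cS|\}/\mu(x_s)\le C^*$. They prove the
following for $\gamma\ge2/3$, $|\cS|\ge2$, $C_{\rm clip}\ge8\gamma/|\cS|$, and
$\varepsilon\le H/42$. Any method that uses at most
$c|\cS|C_{\rm clip}H^3/\varepsilon^2$ independent transitions has loss above
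$\varepsilon$, with probability at least $1/8$, on some instance with these
parameters. Since
\[
 \cC\le C_{\rm clip}\sum_s\bigl(1+|\cS|d^*(s)\bigr)=2|\cS|C_{\rm clip},
\]
Corollary~\ref{cor:minimax} matches this bound up to logarithms wherever both
apply.

\subsection{A lower bound for the standard recursion}
\begin{proposition}\label{prop:lower}
Let $n$ be sufficiently large, and fix deterministic steps
$\eta_1,\ldots,\eta_n\in(0,1]$. There is an instance with independent samples,
$\gamma=1/2$, at most three states, and $C^*\le3$, on which the greedy policy of
standard Q-learning has expected loss at least $c(n\log n)^{-1/3}$.
\end{proposition}

\begin{proof}
Put $\Sigma=\sum_t\eta_t$. Both instances below start in a state $s$ with two
actions and have an absorbing state $o$ with reward zero. Write $q_1,q_2$ for the
final table entries at $s$.

\emph{Small total step.} Let $p=1/(24(\Sigma+1))$. Action 1 has reward zero and
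leads to a state $z$ with probability $p$, and otherwise to $o$. State $z$ pays
one and leads to $o$. Action 2 pays $p/4$ and leads to $o$, so choosing it loses
$p/4$. Sample $(s,1),(s,2),z,o$ with probabilities $1/4,\,1/2,\,p,\,1/4-p$.

The expected entry at $z$ never exceeds $p\Sigma$. Hence
$\E q_1\le\min\{1,\Sigma\}p^2\Sigma/2$. By symmetry, the steps applied to
$(s,2)$ sum to at least $\Sigma/2$ with probability at least $1/2$, and then
$q_2\ge\min\{1,\Sigma\}p/12$. By Markov's inequality, $q_1$ reaches this level
with probability at most $6p\Sigma\le1/4$. The expected loss is thus at least
$p/16$. This proves the claim when $\Sigma\le(n\log n)^{1/3}$.

\emph{Large total step.} Otherwise, let $p=(\log n)/\Sigma\le1/4$ and
$\Delta=1/(64\sqrt{np})$. Both actions lead to $o$. Action 1 pays $1/2$, so
$q_1\le1/2$. Action 2 pays $1/2-\Delta\pm1/4$ with a fair sign. Sample
$(s,1),(s,2),o$ with probabilities $1/2,\,p,\,1/2-p$. Given the sampled pairs,
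\[
 q_2=(1-w_0)(1/2-\Delta)+\tfrac14\sum_{i=1}^Nw_i\epsilon_i,
\]
where the $\epsilon_i$ are independent signs and the nonnegative weights
$w_0,\ldots,w_N$ sum to one. Here $\E w_0\le e^{-p\Sigma}=1/n$ and $\E N=np$.
With probability at least $1/2$, we have $w_0\le4/n$ and $N\le4np$, and so
$\sum_{i\ge1}w_i^2\ge1/(16np)$. Symmetry and the Paley--Zygmund inequality then
give $\frac14\sum_iw_i\epsilon_i>2\Delta$ with conditional probability at least
$3/32$. For large $n$, this forces $q_2>1/2$. The expected loss is at least
$3\Delta/64\ge c(n\log n)^{-1/3}$.
\end{proof}

Theorem~\ref{thm:standard} therefore has the optimal power of $n$ for the
standard recursion. We do not claim that its power of $H$ is optimal.

\section{Discussion}
The initial value and the step sizes can supply all the pessimism that tabular
offline learning needs. With replay and a target table they yield the minimax
rate, and in the standard recursion they already yield the rate $n^{-1/3}$.

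Three restrictions remain. Our minimax statement covers $\varepsilon\le1$,
whereas explicit penalties cover $\varepsilon\le H$. The lower-order term for a
trajectory has a factor $|\cS|^2$, because the visit counts depend on the
outcomes and our leave-one-out construction is then unavailable. Finally, the
proof uses the monotonicity of each sweep. The sweep itself is a proximal
least-squares problem and makes sense with function approximation. It is open
whether the initial value has a comparable effect there.

{\small
\begin{thebibliography}{15}
\bibitem[Agarwal et~al.(2020)]{agarwal2020}
A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with a
generative model is minimax optimal. In \emph{COLT}, 2020.

\bibitem[Asadi et~al.(2022)]{asadi2022}
K.~Asadi, R.~Fakoor, O.~Gottesman, T.~Kim, M.~Littman, and A.~Smola. Faster deep
reinforcement learning with slower online network. In \emph{NeurIPS}, 2022.

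\bibitem[Even-Dar and Mansour(2001)]{evendar2001}
E.~Even-Dar and Y.~Mansour. Convergence of optimistic and incremental
Q-learning. In \emph{NIPS}, 2001.

\bibitem[Jin et~al.(2021)]{jin2021}
Y.~Jin, Z.~Yang, and Z.~Wang. Is pessimism provably efficient for offline RL? In
\emph{ICML}, 2021.

\bibitem[Li et~al.(2024a)]{li2024q}
G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is Q-learning minimax optimal? A
tight sample complexity analysis. \emph{Operations Research}, 72(1), 2024.

\bibitem[Li et~al.(2024b)]{li2024offline}
G.~Li, L.~Shi, Y.~Chen, Y.~Chi, and Y.~Wei. Settling the sample complexity of
model-based offline reinforcement learning. \emph{Annals of Statistics}, 52(1),
2024.

\bibitem[Liu et~al.(2020)]{liu2020}
Y.~Liu, A.~Swaminathan, A.~Agarwal, and E.~Brunskill. Provably good batch
off-policy reinforcement learning without great exploration. In \emph{NeurIPS},
2020.

\bibitem[Mnih et~al.(2015)]{mnih2015}
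V.~Mnih et~al. Human-level control through deep reinforcement learning.
\emph{Nature}, 518, 2015.

\bibitem[Munos and Szepesv\'ari(2008)]{munos2008}
R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration.
\emph{Journal of Machine Learning Research}, 9, 2008.

\bibitem[Peng(2026)]{peng2026}
Y.~Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

\bibitem[Rashidinejad et~al.(2021)]{rashidinejad2021}
P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell. Bridging offline
reinforcement learning and imitation learning: A tale of pessimism. In
\emph{NeurIPS}, 2021.

\bibitem[Sun et~al.(2022)]{sun2022}
H.~Sun, L.~Han, R.~Yang, X.~Ma, J.~Guo, and B.~Zhou. Exploit reward shifting in
value-based deep-RL. In \emph{NeurIPS}, 2022.

\bibitem[Szita and L\H{o}rincz(2008)]{szita2008}
I.~Szita and A.~L\H{o}rincz. The many faces of optimism: A unifying approach. In
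\emph{ICML}, 2008.

\bibitem[Yan et~al.(2023)]{yan2023}
Y.~Yan, G.~Li, Y.~Chen, and J.~Fan. The efficacy of pessimism in asynchronous
Q-learning. \emph{IEEE Transactions on Information Theory}, 2023.
arXiv:2203.07368.

\bibitem[Zhan et~al.(2022)]{zhan2022}
W.~Zhan, B.~Huang, A.~Huang, N.~Jiang, and J.~D. Lee. Offline reinforcement
learning with realizability and single-policy concentrability. In \emph{COLT},
2022.
\end{thebibliography}}

\appendix
\section{Concentration for Reused Transitions}\label{app:chaining}
\begin{proof}[Proof of Lemma~\ref{lem:reuse}]
The constants in this proof do not depend on $A$. The claim is trivial when
$N(x)=1$, so dummy pairs can be ignored. Fix $x$. For exogenous data, condition
on $X_1,\ldots,X_n$ and on the outcomes at all other pairs.

\emph{Approximating classes.} For each $j\ge0$ we construct a class
$\mathcal G_j\subset[0,H]^{\cS}$, nonrandom after this conditioning, with
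\begin{equation}\label{eq:net}
 \log|\mathcal G_j|\le CDL^22^j.
\end{equation}
On the event of Lemma~\ref{lem:upper}, it will contain a function $v_j$ with
$\|v_j-\tilde g\|_\infty\le2^{1-j}H$. For adaptive data, take all functions whose
values are multiples of $2^{-j}H$.

For exogenous data, let $\epsilon=2^{-j}$. Consider the nonincreasing sequences
$p=(p_0,\ldots,p_K)$ of integer powers of $1+\epsilon$ in $[\ell_K/2,4M]$. By
\eqref{eq:facts}, there are at most $CL/\epsilon$ such powers. A sequence is
determined by their multiplicities, so there are at most $(K+2)^{CL/\epsilon}$
sequences. For each $p$, define $Q_k^p$ by running \eqref{eq:sweep} from $-M$
while overwriting coordinate $x$ with $Q^*(x)-p_k$ at every index $k$. This run
does not use the outcomes at $x$. Let $\mathcal G_j$ consist of the functions
$g^p=V^*-\max_aQ_K^p(\cdot,a)$, clipped to $[0,H]$. Then \eqref{eq:net} holds.

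The actual sequence $G_k(x)$ is nonincreasing and lies in $[\ell_K/2,2M]$. Round
it up to a sequence $p$ as above, so that
$G_k(x)\le p_k\le(1+\epsilon)G_k(x)$. Monotonicity gives $Q_k^p\le Q_k$. For the
reverse comparison, put
\[
 Q_k^-=Q_k-2\epsilon(Q_k^+-Q_k).
\]
Then $(1+2\epsilon)Q_k=Q_k^-+2\epsilon Q_k^+$. Convexity of $\U_k$ and
$\U_kQ_k^+\le Q_{k+1}^+$ imply $\U_kQ_k^-\ge Q_{k+1}^-$. Also, \eqref{eq:upper}
gives $Q_0^-\le Q_0$ and
\[
 Q_k^-(x)\le Q_k(x)-\epsilon G_k(x)\le Q_k^p(x).
\]
Induction now yields $Q_k^p\ge Q_k^-\ge Q_k-2\epsilon G_k$ at every coordinate.
Since $G(s,\hpi(s))\le g(s)$, we get $g\le g^p\le(1+2\epsilon)g$. Clipping gives
the required $v_j$.

\emph{Chaining.} Let $z_j=C'DL^22^j$ with $C'$ large. Apply \eqref{eq:exp} with
Bernstein's bound at parameter $1/(8H)$, and with Hoeffding's lemma for each
possible value of $N\le n$. By \eqref{eq:net} and a union bound, outside an
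event of probability $\delta/(2d)$, all $j$, $v\in\mathcal G_j$, and
$v'\in\mathcal G_{j+1}$ satisfy
\[
 (\E_x-\hE_x)v\le\frac{\Var_xv}{8H}+\frac{8Hz_j}N,\qquad
 (\E_x-\hE_x)(v'-v)\le\|v'-v\|_\infty\sqrt{\frac{2z_j}N}.
\]
Write $\tilde g=v_j+\sum_{i\ge j}(v_{i+1}-v_i)$ and $r=2^{-j}H$. We have
$\|v_{i+1}-v_i\|_\infty\le3\cdot2^{-i}H$ and
$\Var_xv_j\le2\Var_x\tilde g+8r^2$. Summing the geometric series gives, for
every $j$,
\[
 (\E_x-\hE_x)\tilde g\le\frac{\Var_x\tilde g}{4H}+\frac{r^2}H
   +\frac{CDL^2H^2}{rN}+CL\sqrt{\frac{DHr}N}.
\]
Choose $j$ with $r\le\sqrt{G(x)/(50L)}<2r$. The last term is at most
$G(x)/(50LH)+CDL^3H^2r/(NG(x))$. Substituting $r$ and taking a union bound over
$x$ proves the lemma.
\end{proof}

\section{Visit Counts and the Minimax Rate}\label{app:counts}
\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
If $n\ge32L\hit(x_s)$, set $m(s)=\lfloor n\mu(x_s)/(16L)\rfloor$. Otherwise set
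$m(s)=0$. In the first case, Kac's formula gives $\hit(x_s)\ge1/\mu(x_s)$, so
$m(s)\ge n\mu(x_s)/(32L)\ge1$. From any starting pair, the expected time to
collect $m(s)$ visits is at most
\[
 \hit(x_s)+m(s)/\mu(x_s)\le3n/(32L).
\]
Each block of $\lceil3n/(16L)\rceil\le n/(4L)$ steps therefore contains that many
visits with conditional probability at least $1/2$. The data contain at least
$2L$ such blocks. So the count condition in Theorem~\ref{thm:main} fails with
probability at most $d\,2^{-2L}\le\delta$.

The definitions give $W(\rho)\le32LH\cC/n$ and
\[
 W_0(\rho)\le H\sum_{s:m(s)=0}d^*(s)\le32LH\bar\hit/n.
\]
Since $1\le\cC\le\bar\hit$, Theorem~\ref{thm:main} and Jensen's inequality yield
\[
 V^*(\rho)-V^{\hpi}(\rho)\le
 C\Bigl(L^2\sqrt{\frac{\cC H^3}n}+\frac{L^4D^2H^3\bar\hit}n\Bigr).
\]
For independent samples, $D=1$ and $\bar\hit=\cC$. For a trajectory, $D=|\cS|$.
\end{proof}

\section{Proof for the Standard Recursion}\label{app:standard}
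\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Write $q_t$ for the iterates. Let $\bar q_t$ start from zero and update the same
coordinates with the same step, using the exact backup $\mathcal T\bar q_t$. Put
$L'=\log(2dn^2)$, $\theta=\sqrt{\eta HL'}$, and $a=\theta/H$. The claim is
trivial if $\theta>1/2$, so assume otherwise.

\emph{Comparison with exact backups.} Let $Y_i$ be the sampled target at the
$i$th visit to $x$, and let
$\mathcal E_i^\pm=\pm a^{-1}\log\E[e^{\pm aY_i}\mid\text{past}]$. For a fixed
count $k$, put $w_i=\eta(1-\eta)^{k-i}$. Since $w_i/\eta\le1$, Jensen's
inequality shows that $\exp(\pm a(w_i/\eta)(Y_i-\mathcal E_i^\pm))$ has
conditional mean at most one. Thus, with probability at least $1-1/n$, for both
signs, all $x$, and all attained counts $k$,
\begin{equation}\label{eq:onepass}
 \pm\sum_{i\le k}w_i(Y_i-\mathcal E_i^\pm)\le\eta L'/a=\theta.
\end{equation}

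Define $\phi_\pm(v)=\pm a^{-1}\log(1\pm av)$ on $[0,H]$. These functions are
increasing and vanish at zero, $\pm\phi_\pm$ is concave, and
$|\phi_\pm'-1|\le2\theta$. We claim that
$\pm(q_t-\phi_\pm(\bar q_t))\le3\theta H$ at all times. Assume this before each
of the first $k$ visits to $x$, and let $\bar Y_i$ be the sampled target computed
from $\bar q$. The listed properties give
\[
 \pm(Y_i-\phi_\pm(\bar Y_i))\le2\theta+3\gamma\theta H=3\theta H-\theta
\]
for every possible outcome. Because $e^{\pm a\phi_\pm}$ is affine, the same bound
holds for $\pm(\mathcal E_i^\pm-\phi_\pm(\E[\bar Y_i\mid\text{past}]))$. Sum with
the weights $w_i$, placing the remaining weight on the initial value zero.
Jensen's inequality and \eqref{eq:onepass} complete the induction. Since
$\phi_+(v)\le v\le\phi_-(v)$, we obtain $\|q_n-\bar q_n\|_\infty\le3\theta H$.

\emph{The greedy policy.} Monotonicity gives
$\bar q_t\le\mathcal T\bar q_t\le Q^*$ by induction. Let
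$\bar v=\max_a\bar q_n(\cdot,a)$. A policy $\pi$ greedy for $q_n$ satisfies
\[
 \bar v(s)\le\bar q_n(s,\pi(s))+6\theta H
 \le\E_{(s,\pi(s))}[R+\gamma\bar v(S')]+6\theta H.
\]
Hence $V^\pi\ge\bar v-6\theta H^2$.

\emph{Initialization error.} Draw an independent path of pairs under $\pi^*$
from $\rho$, stopping after each pair with probability $1-\gamma$. Mark each data
index independently with probability $\eta$. Read the data backward, and advance
a particle along the path at every marked visit to its current pair, until it
leaves the end of the path. Replacing the maximum in each exact backup by the
action of $\pi^*$ and unrolling shows that $V^*(\rho)-\bar v(\rho)$ is at most
$H$ times the conditional probability that the particle does not finish.

It finishes exactly when the reversed path occurs as a subsequence of the marked
visits in forward time. From any pair, the mean wait for the next marked visit to
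$x$ is at most $\hit(x)+1/(\eta\mu(x))$. The path contains $x_s$ an expected
$Hd^*(s)$ times. By Markov's inequality, the particle fails to finish with
probability at most $H(\bar\hit+\cC/\eta)/n$. The exceptional event in
\eqref{eq:onepass} adds at most $H/n$ to the expected loss, which proves the
theorem.
\end{proof}

\end{document}
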